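# Subgradients, Sampling, and the Pass–Space Tradeoff for ℓ₁ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rows of an $n\times d$ matrix $A$ and an $n$-vector $b$, with integer entries of logarithmic length, arrive as a stream in arbitrary order. The goal is a vector $x$ with $\|Ax-b\|_1$ within a factor $1+\epsilon$ of the minimum. This paper shows that for every fixed number $p$ of passes, the memory needed by a randomized algorithm is

$$d^2\,(1/\epsilon)^{1+1/(2^p-1)}$$

bits, up to polylogarithmic factors, provided that $d\ge C$ and $2^{-d/C}\le\epsilon\le(\log d)^{-C}$, where $C$ depends only on $p$. The exponent of $1/\epsilon$ is thus $2$ for one pass, $4/3$ for two, and $8/7$ for three. The upper bound holds for all $p$, $d$, and $\epsilon\le 1/2$, with polynomial running time, and gives $\tilde O(d^2/\epsilon)$ bits with $O(\log\log(1/\epsilon))$ passes. The algorithm corrects random samples by one subgradient per pass. The lower bound holds for all algorithms, and comes from a pointer-chasing problem on Gaussian matrices.

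## 1 Introduction

For an $n\times d$ matrix $A$ with rows $a_i$, and an $n$-vector $b$, the $\ell_1$ regression problem asks for a vector $\hat x$ minimizing

$$F(x)\equiv\|Ax-b\|_1=\sum_i|a_ix-b_i|.$$

Call $x$ an *$\epsilon$-solution* if $F(x)\le(1+\epsilon)F(\hat x)$.

Clarkson [Cla05] gave two ways to find one. Subgradient descent reads the data many times and remembers little. Sampling reduces the data to a weighted subset of the rows, whose size grows as $1/\epsilon^2$. His concluding remarks suggest combining the two. Here we ask how much can be gained from a few readings of the data, by such a combination or by any other method.

**The model.** An algorithm makes $p$ passes over the rows $[a_i\ b_i]$, which come in a fixed worst-case order. It knows $n$, $d$, and $\epsilon$, and must return an $\epsilon$-solution with probability at least $2/3$. Its *memory* is the number of bits of state carried from one row to the next, or from one pass to the next. Scratch space used in updating the state is not charged, and the answer is computed from the final state. The notations $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $\log(nd/\epsilon)$ and the bit length of the entries. Logarithms are to base two.

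**Detailed bounds.** Let

$$\gamma_p\equiv\frac{1}{1-2^{-p}}=1+\frac1{2^p-1}.$$

Theorem 3.4 gives a polynomial-time algorithm that uses at most $p$ passes and $\tilde O(d^2\epsilon^{-\gamma_p})$ bits, for all $p$, $d$, and $\epsilon\le1/2$. It stores $\tilde O(d\,\epsilon^{-\gamma_p})$ rows, and the hidden factors do not depend on $p$.

Theorem 4.4 shows that $\tilde\Omega(d^2\epsilon^{-\gamma_p})$ bits are necessary when $p$ is fixed, $d\ge C$, and $2^{-d/C}\le\epsilon\le(\log d)^{-C}$. Here $C$ and the hidden factors depend on $p$.

**Related work.** Sampling for regression was developed in [Cla05, DDH+09, CP15], and is closely tied to embeddings of subspaces of $L_1$ [BLM89, Tal90]. Reis and Rothvoss [RR26] showed that $O(d/\epsilon^2)$ weighted rows always suffice. Samples of nearly that size can be maintained in one pass, in $\tilde O(d^2/\epsilon^2)$ bits [WY23, WWXZ26]. Li, Wang, and Woodruff [LWW21] proved that estimating the optimal value in one pass needs $\tilde\Omega(d/\epsilon^2)$ bits when $d=\Omega(\log(1/\epsilon))$. They conjectured $\tilde\Omega(d^2/\epsilon^2)$ for sketches that approximate $\|Ax\|_1$ for all $x$. The main subject here is $p\ge2$.

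With many passes, much less memory is needed. Linear programs can be solved to high accuracy in $\tilde O(\sqrt d)$ passes and $\tilde O(d^2)$ space, with logarithmic dependence on their conditioning [LSZ+23]. Other methods use a number of passes polynomial in $d$ or $1/\epsilon$ [AKZ19, AJJ+22]. For $\ell_q$ regression with $1<q\le2$, polylogarithmically many sample problems give high accuracy [JLLS24], but that argument needs $q>1$. We know of no earlier algorithm for $\ell_1$ that lowers the exponent $2$ in a constant number of passes while remaining polynomial in $d$.

**Subgradients and sampling.** A subgradient gives an affine function $\ell_i(x)\le|a_ix-b_i|$ for each row. The sum of the $\ell_i$ can be accumulated exactly in one pass, so only the nonnegative remainders need to be sampled. Such linear corrections are familiar in smooth optimization [JZ13, SSZ14].

Scale so that $F(\hat x)\approx1$, and suppose the remainders sum to about $e$ at every point with $F(x)\le F(\hat x)+e$. A sample of $\tilde O(d/\delta)$ rows then estimates their sum with error $\sqrt{\delta e}$, because a nonnegative sum with small mean has small variance. Iterating $e\mapsto\sqrt{\delta e}$ from $e=1$ gives $\delta^{1-2^{-p}}$ after $p$ passes.

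**Choosing the subgradient.** The difficulty is to make the remainders small. The subgradient at a nearly optimal point can be steep, and its affine function can then be far below $F$ at other nearly optimal points. Moreover, a good point must be found without a further pass. We find one by repeatedly shrinking the nearly optimal region by half, each time toward the minimizer of a fresh corrected sample. Each halving costs only an additive error. The use of fresh samples at shrinking scales is akin to recursive regularization for finding small gradients [All18, FSS+19].

**The lower bound.** Pointer chasing is a standard source of bounds on rounds and passes [NW93, GM08]. In the version used here, each pointer is a string of $\Theta(d)$ bits, obtained as the signs of a combination of rows of a Gaussian matrix. The previous pointer selects the combination. We show that this problem needs memory comparable to the size of a whole matrix, and then build a regression instance whose optimum spells out the pointers. The use of characters of the Boolean cube to obtain square-root cancellation is borrowed from [LWW21].

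**Outline.** Section 2 gives the sampling weights and a variance-sensitive sampling bound. The algorithm is in Section 3 and the lower bound in Section 4. Some remarks conclude the paper.

## 2 Weights and Sampling

In this section and the next, the entries are integers of at most $\beta$ bits, and $L\equiv\beta+\lceil\log(nd/\epsilon)\rceil$. "With high probability" means with probability $1-2^{-cL}$, for a constant $c$ as large as desired. Let $\bar A\equiv[A\ \ {-b}]$, with rows $\bar a_i$.

We use a rounded form of the online Lewis weights of Woodruff and Yasuda [WY23]; see also [WY22] for the integer case. Start with $M_0\equiv0$. If $\bar a_i$ is not in the span of the earlier rows, call it *new*, and put $\sigma_i\equiv1$. Otherwise let $\xi_i\equiv\bar a_iM_{i-1}^+\bar a_i^T$, where $+$ denotes the pseudoinverse, and let $\sigma_i$ be the least power of two that is at least $\max\{1/n,\min\{1,\sqrt{\xi_i}\}\}$. In either case put

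$$M_i\equiv M_{i-1}+\bar a_i^T\bar a_i/\sigma_i.$$

The $M_i$ are integer matrices of $O(d^2L)$ bits, so the same weights can be recomputed in every pass. Write $M\equiv M_n$ and $\|z\|_M^2\equiv z^TMz$.

**Lemma 2.1** *For all $i$ and $z$, we have $|\bar a_iz|\le\sigma_i\|z\|_M$. Also $\sum_i\sigma_i=O(dL)$.*

**Proof:** If $\sigma_i=1$, the first claim follows from $M\succeq\bar a_i^T\bar a_i$. Otherwise it follows from the Cauchy–Schwarz inequality, since $\sqrt{\xi_i}\le\sigma_i$ and $M_{i-1}\preceq M$.

There are at most $d+1$ new rows. Let $M_i'$ be $M_i$ plus the sum of $\bar a_j^T\bar a_j$ over new rows $j>i$. All the $M_i'$ have the same range; take determinants on that range. Then $\det M_0'\ge1$, since it is the Gram determinant of independent integer vectors, and $\det M_n'\le2^{O(dL)}$.

A new row leaves $M_i'$ unchanged. If row $i$ is not new, then $\xi_i$ is the least squared norm of a coefficient vector expressing $\bar a_i$ in terms of the rows $\bar a_j/\sqrt{\sigma_j}$ with $j<i$. Allowing the later new rows changes nothing, since their coefficients must vanish. So $\xi_i=\bar a_i(M'_{i-1})^+\bar a_i^T$, and

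$$\det M_i'=(1+\xi_i/\sigma_i)\det M_{i-1}'.$$

If also $\sigma_i\ge2/n$, then $\sigma_i\le2\sqrt{\xi_i}$, and the factor is at least $1+\sigma_i/4\ge\exp(\sigma_i/5)$. These rows therefore have total weight $O(dL)$. The others have total weight at most $d+3$. ∎

Let $m\ge 1$ be a power of two, and $\pi_i\equiv\min\{1,m\sigma_i\}$. A *sample* is a sequence of independent variables $Z_i$, with $Z_i=1/\pi_i$ with probability $\pi_i$, and $Z_i=0$ otherwise. With high probability, only $O(mdL)$ of them are nonzero.

Two standard facts will be needed.

**Theorem 2.2** *(a) (Bernstein.) A sum of independent mean-zero variables, each bounded by $\eta$ in absolute value and with total variance at most $v$, has absolute value $O(\sqrt{vu}+\eta u)$ with probability at least $1-2\exp(-u)$.*

*(b) (Dual Sudakov inequality [PT86].) If a seminorm is the largest absolute value of $n$ linear functionals of Euclidean norm at most one, then the Euclidean unit ball can be covered by $\exp(O(t^{-2}\log 2n))$ sets of diameter at most $t$ in that seminorm.*

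Write $\operatorname{osc}_X g\equiv\sup_Xg-\inf_Xg$. The next lemma uses chaining as in [BLM89], with the iterated covering described in [JLLS24]. What matters here is that $V$ can be much smaller than $R$.

**Lemma 2.3** *Let $X\subset\mathbb R^{d+1}$ satisfy $\|\bar A(z-z')\|_1\le R$ for all $z,z'\in X$. Let $\psi_i:\mathbb R\to[0,\infty)$ be $2$-Lipschitz, with $\sum_i\psi_i(\bar a_iz)\le V$ on $X$. If $X$ and the $\psi_i$ are independent of the sample, then with high probability*

$$\operatorname{osc}_X\sum_i(Z_i-1)\psi_i(\bar a_iz)=O\left(\sqrt{VRL^3/m}+RL^2/m\right).$$

**Proof:** Let $\|z\|_\sigma\equiv\max_i|\bar a_iz|/\sigma_i$. By Lemma 2.1,

$$\|z\|_\sigma^2\le\|z\|_M^2=\sum_i(\bar a_iz)^2/\sigma_i\le\|z\|_\sigma\|\bar Az\|_1.$$

So $X$ has $\sigma$-diameter at most $R$. Also, a subset of $X$ with $\sigma$-diameter at most $R2^{-k}$ has $M$-diameter at most $R2^{-k/2}$. By Theorem 2.2(b), applied modulo the kernel of $M$, such a subset splits into $\exp(O(2^kL))$ parts of $\sigma$-diameter at most $R2^{-k-1}$.

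Starting with $\{X\}$, we obtain nested partitions whose $k$'th member has $\exp(O(2^kL))$ cells, each of $\sigma$-diameter at most $R2^{-k}$. Choose a point in each cell.

Let $z$ be the point of a cell at depth $k+1$, and $z'$ the point of its parent. The differences $\Delta_i\equiv\psi_i(\bar a_iz)-\psi_i(\bar a_iz')$ satisfy

$$|\Delta_i|\le2R2^{-k}\sigma_i\qquad\text{and}\qquad\sum_i|\Delta_i|\le2V.$$

Rows with $\pi_i=1$ contribute nothing to $\sum_i(Z_i-1)\Delta_i$. The other terms are bounded by $\eta\equiv2R2^{-k}/m$, and their total variance is at most $\sum_{\pi_i<1}\Delta_i^2/\pi_i\le2\eta V$. Apply Theorem 2.2(a) with $u$ a large multiple of $2^kL$. With high probability, all these sums at depth $k+1$ are

$$O\left(\sqrt{VRL/m}+RL/m\right).$$

Add this bound over the depths up to $\lceil\log n\rceil$. Within a cell at the last depth, each of the $n$ terms varies by at most $2R/(nm)$. The lemma follows. ∎

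We apply the lemma to sets of $d$-vectors by identifying $x$ with $(x,1)$.

## 3 An Approximation Algorithm

### 3.1 The iteration

The target errors are defined by

$$\delta\equiv(\epsilon/16)^{\gamma_p}/10,\qquad e_0\equiv1,\qquad e_t\equiv\text{the largest power of two at most }\sqrt{\delta e_{t-1}}.$$

The last pass is the first $t$ with $e_t\le\epsilon/16$. Since $e_t\le\delta^{1-2^{-t}}$, there are at most $p$ passes. For every pass that is made, $e_{t-1}>\epsilon/16\ge10\delta$, and so

$$3e_t<e_{t-1}.\tag{1}$$

Let $q$ be the least power of two that is at least $192/\epsilon$, and put

$$J\equiv\lceil\log(16nq^2)\rceil,\qquad K\equiv2J+7.$$

The sampling parameter $m$ is the least power of two exceeding a large constant times $KL^3/\delta$.

**Initialization.** The first pass yields $M$, whose kernel is that of $\bar A$. If $Ax=b$ is solvable, return a solution. Otherwise $F(\hat x)>0$. Fix at zero the coordinates of $x$ for redundant columns, so that we may assume $A$ has independent columns.

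The first pass also draws one extra sample. Lemma 2.3, with $X=\{z:\|\bar Az\|_1\le1\}$ and $\psi_i=|\cdot|$, shows that this sample preserves all values $\|\bar Az\|_1$ within a factor $1\pm1/3$. Its optimal value therefore gives a power of two $\Phi$ with

$$F(\hat x)\le\Phi\le4F(\hat x).$$

We spread the corner of each absolute value over $q$ nearby points. With $\tau\equiv8\cdot2^{-J}\Phi$, let

$$f_i(x)\equiv\frac1q\sum_{s=1}^q|a_ix-b_i-s\tau|,\qquad f\equiv\sum_if_i.$$

Then $|f-F|\le nq\tau\le\Phi/q$. As a function of the residual $a_ix-b_i$, each $f_i$ is convex and $1$-Lipschitz, and its slope jumps by $2/q$ at points $\tau$ apart.

**Pass $t$.** The previous pass supplies a point $c$. Let $y_i\in[-1,1]$ be the right-hand slope of $f_i$ at the residual of $c$. In the first pass, take $y_i\equiv0$ instead. While reading the rows, accumulate $\sum_iy_ia_i$, and draw $J+1$ independent samples $Z^0,\dots,Z^J$. After the pass, these determine the convex functions

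$$G_j(x)\equiv\sum_iZ_i^jf_i(x)+\sum_i(1-Z_i^j)\,y_ia_ix.$$

If this is the last pass, return a minimizer of $G_0$.

**Shrinking.** Otherwise let

$$S\equiv\{x:G_0(x)\le\min G_0+2e_t\Phi\}.$$

Let $\Theta_0$ be the identity map. For $j=1,\dots,J$, let $z_j$ be the lexicographically least minimizer of $G_j(\Theta_{j-1}(z))$ over $z\in S$, and put

$$\Theta_j(z)\equiv\Theta_{j-1}\left(\frac{z_j+z}2\right).$$

Each $\Theta_j$ has the form $\Theta_j(z)=(1-2^{-j})c_j+2^{-j}z$ with $c_j\in S$. (For $j=0$, any point of $S$ serves.) Keep $c\equiv c_J$ for the next pass, and discard the samples.

The algorithm aborts if a sample exceeds its size bound or a required minimizer does not exist.

### 3.2 Analysis of the iteration

For the error analysis, scale so that $\Phi=1$. Let $x^*$ minimize $f$, and define

$$P(\mu)\equiv\{x:f(x)\le f(x^*)+\mu\}.$$

These sets are compact. On $P(1)$ both $f$ and $F$ are at most $3$, so $\|A(x-x')\|_1\le6$ there.

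By the choice of $m$, Lemma 2.3 has the following consequence in pass $t$. Suppose $X\subset P(1)$, and the $\psi_i$ are nonnegative $2$-Lipschitz functions of the residuals, with sum at most $Ke_{t-1}$ on $X$. Then an independent sample satisfies

$$\operatorname{osc}_X\sum_i(Z_i-1)\psi_i\le\tfrac12\sqrt{\delta e_{t-1}}\le e_t\tag{2}$$

with high probability. By (1) there are $O(L)$ passes, and (2) is used $O(L)$ times in each. We assume that every use succeeds.

Call the slopes $y$ *$\mu$-good* if there are affine functions $\ell_i\le f_i$, with gradients $y_ia_i$, such that

$$f-\sum_i\ell_i\le K\mu\quad\text{on }P(\mu).$$

The slopes $y=0$ are $1$-good, with $\ell_i=0$. In the next three lemmas, suppose that the slopes used in pass $t$ are $e_{t-1}$-good, and write $e\equiv e_t$.

**Lemma 3.1** *For each $j$, we have $\operatorname{osc}_{P(e_{t-1})}(G_j-f)\le e$. The function $G_0$ attains its minimum, and its minimizers lie in $P(e)$. Moreover $P(e)\subset S\subset P(3e)$.*

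**Proof:** Up to a constant, $G_j-f$ equals $\sum_i(Z_i^j-1)(f_i-\ell_i)$. So the first claim is (2).

Suppose $x\notin P(3e)$. By (1), the segment from $x^*$ to $x$ contains a point $x'\in P(e_{t-1})\setminus P(3e)$. The first claim gives $G_0(x')>G_0(x^*)+2e$, and by convexity the same inequality holds at $x$. Hence $G_0$ attains its minimum, and $S\subset P(3e)$.

If $x_0$ minimizes $G_0$, then $f(x_0)-f(x^*)\le G_0(x_0)-G_0(x^*)+e\le e$. Finally, for $x\in P(e)$ we have $G_0(x)-G_0(x_0)\le f(x)-f(x_0)+e\le2e$, so $x\in S$. ∎

Next we show that $f$ stays nearly flat on the shrinking sets $\Theta_j(S)$, even after magnification by $2^j$. Define

$$f^{(j)}(z)\equiv2^jf(\Theta_j(z)),\qquad \psi_i^{(j)}(z)\equiv f_i(z)+(2^j-1)f_i(c_j)-2^jf_i(\Theta_j(z)).$$

Each $\psi_i^{(j)}$ is nonnegative by convexity, vanishes at $c_j$, and is a $2$-Lipschitz function of the residual of $z$. It does not change if an affine function is subtracted from $f_i$. Since $\sum_i\psi_i^{(j)}$ equals $f-f^{(j)}$ up to a constant, Lemma 3.1 gives

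$$\sum_i\psi_i^{(j)}\le3e+\operatorname{osc}_Sf^{(j)}\quad\text{on }S.\tag{3}$$

**Lemma 3.2** *For $0\le j\le J$, we have $\operatorname{osc}_Sf^{(j)}\le(2j+3)e$.*

**Proof:** The case $j=0$ follows from $S\subset P(3e)$. Assume the claim for some $j<J$, and let $E\equiv G_{j+1}-f$. Linear terms cancel in the definition of $\psi_i^{(j)}$, so

$$2^jE(\Theta_j(z))=E(z)+(2^j-1)E(c_j)-\sum_i(Z_i^{j+1}-1)\psi_i^{(j)}(z).$$

The first term on the right has oscillation at most $e$ on $S$, by Lemma 3.1. The set $S$ and the map $\Theta_j$ are independent of $Z^{j+1}$, and by (3) the $\psi_i^{(j)}$ sum to at most $Ke$ on $S$. So (2) bounds the oscillation of the last term by $e$ as well.

The point $z_{j+1}$ minimizes $f^{(j)}+2^jE\circ\Theta_j$ on $S$. Therefore $f^{(j)}(z_{j+1})\le\min_Sf^{(j)}+2e$. For $z\in S$, convexity now gives

$$2\min_Sf^{(j)}\le f^{(j+1)}(z)=2f^{(j)}\left(\frac{z_{j+1}+z}2\right)\le\min_Sf^{(j)}+2e+\max_Sf^{(j)}.$$

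Thus the oscillation grows by at most $2e$. ∎

**Lemma 3.3** *If pass $t$ is not the last, the slopes at $c_J$ are $e$-good.*

**Proof:** Let $\ell_i$ be the tangent to $f_i$ at $c_J$ with the chosen slope, and let $z\in S$. The residuals of $c_J$ and $\Theta_J(z)$ differ by at most $6\cdot2^{-J}<\tau$, so the closed interval between them contains at most one corner of $f_i$. Hence

$$2^J(f_i-\ell_i)(\Theta_J(z))\le\frac2q\,|a_i(z-c_J)|.$$

Also $(f_i-\ell_i)(z)=\psi_i^{(J)}(z)+2^J(f_i-\ell_i)(\Theta_J(z))$. Summing over $i$, and using (3) and Lemma 3.2,

$$f(z)-\sum_i\ell_i(z)\le(2J+6)e+12/q\le Ke,$$

since $e>\epsilon/16$. This holds on $S$, which contains $P(e)$. ∎

**Theorem 3.4** *Let $p\ge1$ and $0<\epsilon\le1/2$. For integer inputs with $\beta$-bit entries, an $\epsilon$-solution can be found with probability at least $9/10$, using at most $p$ passes and*

$$O(d^2\epsilon^{-\gamma_p}L^7)$$

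*bits of memory, where $L=\beta+\lceil\log(nd/\epsilon)\rceil$. The time is polynomial in $n$, $d$, $\beta$, and $1/\epsilon$. In particular, $O(d^2L^7/\epsilon)$ bits suffice with $\lceil\log(1+\log(1/\epsilon))\rceil$ passes.*

**Proof:** By Lemma 3.3 and induction, the slopes in pass $t$ are $e_{t-1}$-good. By Lemma 3.1 the output $x$ lies in $P(\epsilon/16)$, and so

$$F(x)\le F(\hat x)+(\epsilon/16+2/q)\Phi\le(1+\epsilon)F(\hat x).$$

We have $J=O(L)$ and $m=O(L^4\epsilon^{-\gamma_p})$. At any time there are $O(L)$ samples, each with $O(mdL)$ rows of $O(dL)$ bits. This is the stated bound. The matrix $M_i$ and the sum $\sum_iy_ia_i$ need $O(d^2L)$ bits.

It remains to bound the length of $c$. Each $z_j$ solves $d$ independent linear equations, which describe facets of $S$ or corners of sampled functions $f_i\circ\Theta_{j-1}$. After scaling, their left-hand sides have $O(L)$-bit integer coefficients. By Cramer's rule, $\Phi$ and the threshold defining $S$ have $O(dL)$ bits, and each shrinking step adds $O(dL)$ bits to the numerators and to a common denominator. So the $z_j$ and $c$ together need $O(d^2L^3)$ bits.

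All minimizations are linear programs of polynomial size. For the last claim, $\epsilon^{-1/(2^p-1)}\le2$ when $2^p-1\ge\log(1/\epsilon)$. ∎

## 4 A Lower Bound

We begin with some entropy inequalities, then treat a communication problem, and finally reduce it to regression.

### 4.1 Entropy estimates

Entropy $H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are measured in bits. For a random $v\in\{0,1\}^D$, let $\operatorname{def}(v\mid Y)\equiv D-H(v\mid Y)$. Write $\operatorname{dist}$ for Hamming distance, and $\mathcal N$ for a standard Gaussian law.

**Theorem 4.1** *(a) If $v,v'\in\{0,1\}^D$ and $\mathbb E\operatorname{dist}(v,v')\le\alpha D$, then $H(v'\mid v)\le2\sqrt\alpha\,D$.*

*(b) Given $(v,Y)$, there is a coupling with a uniform $v'\in\{0,1\}^D$, independent of $Y$, such that $\mathbb E\operatorname{dist}(v,v')\le\sqrt{D\operatorname{def}(v\mid Y)}$.*

*(c) Let $\phi$ be a finitely supported random unit vector in $\mathbb R^N$ with $\mathbb E\,\phi\phi^T=I/N$. For every random $N\times D$ matrix $T$,*

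$$\mathbb E_\phi\,\mathrm{KL}(T^T\phi\,\|\,\mathcal N)\le\frac1N\,\mathrm{KL}(T\,\|\,\mathcal N),$$

*where each relative entropy on the left is taken with $\phi$ fixed.*

**Proof:** Part (a) follows from subadditivity of entropy, applied to $v\oplus v'$, since the binary entropy of $\alpha$ is at most $2\sqrt\alpha$. Part (b) is Marton's transportation inequality [Mar86], applied for each value of $Y$, followed by Jensen's inequality. Part (c) is the entropy form of the geometric Brascamp–Lieb inequality [Bar98, CC09], for the subspaces $\phi\otimes\mathbb R^D$. ∎

### 4.2 A pointer-chasing problem

For the rest of Section 4, $p$ is fixed, and implied constants may depend on it. Assume

$$d\ge C,\qquad 2^{-d/C}\le\epsilon\le(\log d)^{-C},\tag{4}$$

with $C=C(p)$ large. Put

$$L\equiv\lceil\log(d/\epsilon)\rceil,\qquad\theta\equiv L^{-16^p},\qquad\lambda\equiv\lceil\log(L^6/\theta^2)\rceil,$$

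$$k\equiv\lfloor\gamma_p(\log(1/\epsilon)-3\lambda)\rfloor,\qquad B\equiv\left\lfloor\frac d{(p+1)k}\right\rfloor,\qquad D\equiv Bk.$$

Since $\lambda=O(\log L)$, assumption (4) ensures that $L$ is large, that $B\ge1$, and that $2^p(\lambda+1)\le k\le2L$. In particular $2^k\ge1/\theta$. Define

$$h_1\equiv k,\qquad h_{j+1}\equiv\lfloor h_j/2\rfloor-\lambda,\qquad m_j\equiv2^{h_j}-1.$$

By induction, $h_j\ge k/2^{j-1}-2\lambda-1\ge1$ for $j\le p$.

A *pointer* is a string $v\in\{0,1\}^D$, divided into $B$ blocks of $k$ bits. At level $j$, write its $i$'th block as $(g_i,u_i)$, with $g_i\in\{0,1\}^{k-h_j}$ and $u_i\in\{0,1\}^{h_j}$.

An *index* at level $j$ is a triple $(i,g,a)$ with $1\le i\le B$, $g\in\{0,1\}^{k-h_j}$, and $0\ne a\in\{0,1\}^{h_j}$. The number $N_j$ of indices lies between $B2^{k-1}$ and $B2^k$. Define a unit vector $\phi_j(v)\in\mathbb R^{N_j}$ by

$$\phi_j(v)_{(i,g,a)}\equiv\begin{cases}(-1)^{a\cdot u_i}/\sqrt{Bm_j}&g=g_i,\\0&\text{otherwise.}\end{cases}$$

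For uniform $v$, the blocks of $\phi_j(v)$ are independent with mean zero. Within a block, coordinates with different $g$ are never both nonzero, and distinct characters are orthogonal. Therefore

$$\mathbb E\,\phi_j(v)\phi_j(v)^T=I/N_j.\tag{5}$$

Each block has norm $1/\sqrt B$, so also

$$\|\phi_j(v)-\phi_j(v')\|_2^2\le4\operatorname{dist}(v,v')/B.\tag{6}$$

There are $p+1$ players. Player $0$ holds a pointer $v_0$, and player $j\ge1$ holds an $N_j\times D$ matrix $T_j$. These determine

$$w_j\equiv T_j^T\phi_j(v_{j-1}),\qquad v_j\equiv\operatorname{neg}(w_j),$$

where $\operatorname{neg}(w)$ is the indicator vector of the negative coordinates of $w$.

Let $\mathcal P$ be the distribution with $v_0$ uniform and the $T_j$ standard Gaussian, all independent. It can be generated by drawing independent standard Gaussian $w_j$ and $T_j'$, and setting

$$T_j=\phi w_j^T+(I-\phi\phi^T)T_j',\qquad\phi=\phi_j(v_{j-1}).\tag{7}$$

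The input distribution $\mathcal Q$ is $\mathcal P$ conditioned on every coordinate of every $w_j$ having absolute value in $[\theta,1/\theta]$. This event has probability $2^{-\kappa}$, with $\kappa=O(\theta D)$. Thus $\mathcal Q\le2^\kappa\mathcal P$ and $\mathrm{KL}(\mathcal Q\|\mathcal P)=\kappa$. Under $\mathcal Q$, the $T_j'$ are still standard Gaussian, and independent of $v_0$ and all the $w_j$.

In each *round*, the players speak publicly in the order $p,p-1,\dots,0$.

**Lemma 4.2** *Consider a deterministic $p$-round protocol whose messages have $s\le\theta2^kBD$ bits each. Under $\mathcal Q$, the entropy of $v_p$ given the transcript exceeds $D/2$.*

**Proof:** Extend the protocol so that player $t-1$ announces $v_{t-1}$ at the end of round $t$. This is possible because any preceding pointer is already public. Let $\Pi_t$ be the extended transcript through round $t$, and put

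$$\zeta_t\equiv\theta+\operatorname{def}(v_t\mid\Pi_t)/D.$$

Then $\zeta_0=\theta$. We will prove

$$\zeta_t\le L^{1/4}\zeta_{t-1}^{1/16}.\tag{8}$$

This gives $\zeta_p\le L^{1/3}\theta^{16^{-p}}=L^{-2/3}<1/2$, and so the lemma.

Fix $t$, and abbreviate $T=T_t$, $\phi=\phi_t$, $v=v_{t-1}$, and $\zeta=\zeta_{t-1}$. Let $X^+$ be the inputs of players $t,\dots,p$, and $X^-$ the other inputs. Let $\Pi'$ be the transcript just after player $t$ speaks in round $t$. Then:

- $v$ is a function of $X^-$;
- $\Pi'$ is a function of $(\Pi_{t-1},X^+)$;
- $\Pi_t$ is a function of $(\Pi',X^-)$.

Under $\mathcal P$, the inputs remain independent given any initial part $\Pi$ of the transcript. Mutual information is the least relative entropy from a product law, so under $\mathcal Q$,

$$I(X^+;X^-\mid\Pi)\le\mathbb E\,\mathrm{KL}\big(\mathcal Q(\cdot\mid\Pi)\,\|\,\mathcal P(\cdot\mid\Pi)\big)\le\kappa.\tag{9}$$

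*Replacing the pointer.* By (9),

$$\operatorname{def}(v\mid T,\Pi')\le\operatorname{def}(v\mid\Pi_{t-1},X^+)\le\operatorname{def}(v\mid\Pi_{t-1})+\kappa=O(\zeta D).$$

Theorem 4.1(b) gives a uniform $v'$, independent of $(T,\Pi')$, with $\mathbb E\operatorname{dist}(v,v')=O(\zeta^{1/2}D)$. Let $w'\equiv T^T\phi(v')$ and $v''\equiv\operatorname{neg}(w')$.

*The successor of $v'$ is nearly uniform.* The law of $T$ given $\Pi'$ has expected relative entropy from $\mathcal N$ equal to

$$I(T;\Pi')+\mathrm{KL}(T\|\mathcal N)\le p(p+1)s+pD+\kappa=O(\theta N_tD).$$

Apply Theorem 4.1(c), using (5), for each value of $\Pi'$. The signs of a standard Gaussian vector are uniform, so data processing gives $\operatorname{def}(v''\mid\Pi',v')=O(\theta D)$.

Conditioning also on $X^-$ increases this by at most

$$I(T;X^-\mid\Pi',v')\le I(T;X^-,v'\mid\Pi')\le\kappa+H(v'\mid v)=O(\zeta^{1/4}D),$$

by (9) and Theorem 4.1(a). Hence

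$$\operatorname{def}(v''\mid\Pi_t)\le\operatorname{def}(v''\mid\Pi',v',X^-)=O(\zeta^{1/4}D).\tag{10}$$

*The two successors are close.* Let $Y$ be the maximum of $\|T^Tz\|_2$ over the unit vectors $z$ obtained by normalizing a nonzero difference of two values of $\phi$. There are at most $4^D$ of these, so $\mathbb E_{\mathcal P}\exp(Y^2/4)\le4^D2^{D/2}$. Since $\mathcal Q\le2^\kappa\mathcal P$, Jensen's inequality gives $\mathbb E_{\mathcal Q}Y^2=O(D)$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E\|w_t-w'\|_1\le\sqrt D\ \mathbb E\big[Y\|\phi(v)-\phi(v')\|_2\big]=O(k^{1/2}\zeta^{1/4}D).$$

For any $\eta>0$, a coordinate of $w_t$ has absolute value at most $\eta$ with probability $O(\eta)$. Each other coordinate where $v_t$ and $v''$ differ contributes at least $\eta$ to $\|w_t-w'\|_1$. Taking $\eta=k^{1/4}\zeta^{1/8}$ yields

$$\mathbb E\operatorname{dist}(v_t,v'')=O(k^{1/4}\zeta^{1/8}D).$$

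Finally, by (10) and Theorem 4.1(a),

$$\operatorname{def}(v_t\mid\Pi_t)\le\operatorname{def}(v''\mid\Pi_t)+H(v''\mid v_t)=O(k^{1/8}\zeta^{1/16}D).$$

Since $k\le2L$, $\theta\le\zeta\le2$, and $L$ is large, (8) follows. ∎

### 4.3 The regression instance

The unknowns are vectors $x_0,\dots,x_p\in\mathbb R^D$. Each of the remaining $d-(p+1)D$ coordinates appears only in a row that charges its absolute value, and we ignore these coordinates. The intended optimum is $\hat x\equiv(v_0,\dots,v_p)$.

Let $R$ be the least power of two that is at least $\sqrt B\,L^3/\theta$. Player $j\geq 1$ clips the entries of $T_j$ to $[-2^L,2^L]$ and rounds them to multiples of $2^{-2L}$, obtaining $\hat T_j$.

Split block $i$ of $x_{j-1}$ as $(z',z'')$, in the same way as a pointer at level $j$. Let $\Delta_g(z')$ be the affine function that equals $\operatorname{dist}(z',g)$ on binary vectors. For each index $\iota=(i,g,a)$ at level $j$, and each $t=0,\dots,h_j$, define the affine function

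$$r_{\iota,t}(x)\equiv a\cdot z''-t+\tfrac12-(k+1)\Delta_g(z')+(-1)^t(\hat T_jx_j)_\iota/R.$$

With $U\equiv(k+1)^2$, $\omega_0\equiv1$, and $\omega_t\equiv2$ for $t\ge1$, player $j$ contributes the terms

$$\Psi_j(x)\equiv\sum_{\iota,t}\frac{\omega_t}2\Big(|r_{\iota,t}(x)|+|r_{\iota,t}(x)+U|\Big).$$

Let $W\equiv7k^22^k$. Player $0$ contributes

$$W\|x_0-v_0\|_1+W\sum_{j=1}^p\big(\|x_j\|_1+\|x_j-\mathbf 1\|_1\big).$$

The total $F$ is an $\ell_1$ regression objective with $O(d2^k)=O(d\epsilon^{-\gamma_p})$ rows. After multiplication by a fixed power of two, its entries are integers of $O(L)$ bits.

**Lemma 4.3** *With probability at least $0.99$ under $\mathcal Q$, the point $\hat x$ minimizes $F$, and every $\epsilon$-solution satisfies $\|x_p-v_p\|_1\le D/200$.*

**Proof:** Condition on $v_0$ and the $w_j$, and use (7). Each entry of $T_j$ is Gaussian, with mean at most $1/\theta$ in absolute value and variance at most $1$. Each entry of $T_jv_j$ is Gaussian, with mean at most $D/(\theta\sqrt B)$ in absolute value and variance at most $D$.

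There are $2^{O(L)}$ such entries, so with probability at least $0.99$ all are within $L$ standard deviations of their means. In that case nothing is clipped, and

$$|(\hat T_jv_j)_\iota|\le\sqrt B\,k/\theta+L\sqrt D+1\le R/4.$$

It follows that $0<|r_{\iota,t}(\hat x)|<U$. Moreover, $r_{\iota,t}(\hat x)$ is positive exactly when $g=g_i$ and $t\le a\cdot u_i$, where $(g_i,u_i)$ is block $i$ of $v_{j-1}$. So near $\hat x$, the function $\Psi_j$ equals a constant plus $\sum\omega_tr_{\iota,t}$, summed over these positive terms.

For every integer $s\ge0$, we have $\sum_{t=0}^s\omega_t(-1)^t=(-1)^s$. Therefore

$$\nabla_{x_j}\Psi_j(\hat x)=\frac{\sqrt{Bm_j}}R\,\hat T_j^T\phi_j(v_{j-1}).$$

Rounding changes each coordinate of $T_j^T\phi_j(v_{j-1})=w_j$ by at most $\sqrt{Bm_j}\,2^{-2L}\le\theta/2$. So each coordinate of this gradient has the sign of the corresponding coordinate of $w_j$, and absolute value between $\sqrt{m_j}\,\theta^2/(4L^3)$ and $2^k$.

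The only other $\Psi$ involving $x_j$ is $\Psi_{j+1}$, when $j<p$. In each block, its positive terms have a single value of $g$. So every coordinate of $\nabla_{x_j}\Psi_{j+1}(\hat x)$ has absolute value at most

$$m_{j+1}(2k+1)(k+1)\le6k^2m_{j+1}.$$

For $j\ge1$ this is at most $\sqrt{m_j}\,\theta^2/(8L^3)$, because $m_{j+1}\le2^{-\lambda}\sqrt{2m_j}$.

Now consider the gradient of $\sum_j\Psi_j$ at $\hat x$. All its coordinates are at most $W$ in absolute value. At levels $j\ge1$, they are positive where $v_j$ is $0$ and negative where $v_j$ is $1$. At level $p$, their absolute values are at least

$$\sqrt{m_p}\,\theta^2/(8L^3)\ge2^{k/2^p-2\lambda}.$$

Bound the convex function $\sum_j\Psi_j$ below by its tangent at $\hat x$, and add the terms of player $0$. The result is a sum of functions of single coordinates, and agrees with $F$ at $\hat x$.

At level $0$, each of these functions is minimized at $\hat x$. At a level $j\ge1$, let $\rho$ be the absolute value of the gradient coordinate. Moving from $\hat x$ into $[0,1]$, and onward in that direction, increases the function at rate at least $\rho$. Moving the other way increases it at rate $2W-\rho\ge\rho$. Hence for all $x$,

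$$F(x)\ge F(\hat x)+2^{k/2^p-2\lambda}\,\|x_p-v_p\|_1.$$

On the other hand,

$$F(\hat x)=O(B2^kkU+DW)=O(D2^kk^2)\le D2^{k+\lambda}/200.$$

So an $\epsilon$-solution has $\|x_p-v_p\|_1\le\epsilon\,2^{k/\gamma_p+3\lambda}D/200$. This is at most $D/200$, by the choice of $k$. ∎

**Theorem 4.4** *For each $p\ge1$ there is a constant $C$ with the following property. Suppose $d\ge C$ and $2^{-d/C}\le\epsilon\le(\log d)^{-C}$. Then every randomized $p$-pass algorithm that returns an $\epsilon$-solution with probability at least $2/3$ uses at least*

$$\frac{d^2\,\epsilon^{-\gamma_p}}{\log^C(d/\epsilon)}$$

*bits of memory. This holds even for inputs with $O(d\epsilon^{-\gamma_p})$ rows and integer entries of $O(\log(d/\epsilon))$ bits.*

**Proof:** Suppose an algorithm uses $s$ bits. Stream the rows of the players in the order $p,p-1,\dots,0$. Each player runs the algorithm on its own rows and announces the resulting state. This is a $p$-round protocol with $s$-bit messages.

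By Lemma 4.3 and averaging, the random bits of the algorithm can be fixed so that $\|x_p-v_p\|_1\le D/200$ with probability at least $0.65$ under $\mathcal Q$. In that event, rounding $x_p$ to a binary vector recovers $v_p$ with at most $D/100$ errors. A Hamming ball of that radius has at most $2^{0.09D}$ points. So the entropy of $v_p$ given the transcript is at most

$$1+0.35D+0.09D\le D/2.$$

Lemma 4.2 now gives $s>\theta2^kBD$. Since $BD=\Omega(d^2/L)$ and $\theta2^k\ge\epsilon^{-\gamma_p}/L^{O(1)}$, the theorem follows. ∎

## 5 Concluding Remarks

The hard instances have only $\tilde O(d^2\epsilon^{-\gamma_p})$ bits. A $p$-pass algorithm for them therefore needs memory within a polylogarithmic factor of the whole input. By Theorem 3.4, one more pass saves a power of $1/\epsilon$, up to polylogarithmic factors.

The exponent of the logarithm in Theorem 4.4 grows exponentially with $p$, because of the roots taken in (8). The theorem thus does not show that $d^2/\epsilon$ is optimal for $\log\log(1/\epsilon)$ passes, and a sharper form of (8) would be of interest. It also leaves open the case of constant $d$, and the case of rows arriving in random order.

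## References

[AJJ+22] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In *Proc. SODA*, 2022.

[AKZ19] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *Proc. PODS*, 2019.

[All18] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In *Proc. NeurIPS*, 2018.

[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

[BLM89] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[CC09] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

[Cla05] K. L. Clarkson. Subgradient and sampling algorithms for $\ell_1$ regression. In *Proc. SODA*, 2005.

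[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proc. STOC*, 2015.

[DDH+09] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Computing*, 38, 2009.

[FSS+19] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *Proc. COLT*, 2019.

[GM08] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. In *Proc. ICALP*, 2008.

[JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *Proc. STOC*, 2024.

[JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Proc. NIPS*, 2013.

[LSZ+23] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In *Proc. ICALP*, 2023. arXiv:2009.06106.

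[LWW21] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Computing*, 50, 2021.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Information Theory*, 32, 1986.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 22, 1993.

[PT86] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97, 1986.

[RR26] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[SSZ14] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *Proc. ICML*, 2014.

[Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108, 1990.

[WWXZ26] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

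[WY22] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *Proc. FOCS*, 2022.

[WY23] D. P. Woodruff and T. Yasuda. Online Lewis weight sampling. In *Proc. SODA*, 2023.
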